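\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathrm{id}}

\title{The Curse of Dimensionality in Deep Neural Network Approximation of Electronic Ground States, Assuming Injective One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that deep neural networks (DNNs) do not overcome the curse of dimensionality for the electronic Schr\"odinger equation, provided that there are injective one-way functions secure against polynomial-size circuits. For every $\kappa>0$, there are neutral molecules of $n$ hydrogen atoms on which all antisymmetric networks of polynomial size miss the ground-state energy by at least $n^{1-\kappa}$. The exponent is nearly optimal. There are also such molecules with an inverse-polynomial spectral gap on which the $L_2$ error of these networks, and hence the $H^1$ error, is at least $1-o(1)$. The bounds hold for any polynomial width and depth, with weights at most exponentially large. For the energy bound, the inverse norm and the spatial extent of the network must also be at most exponential. The molecules are worst-case examples, with nuclei clamped at stretched positions. The main tool is unconditional: it realizes a large class of Heisenberg spin models by hydrogen atoms at logarithmic distances.
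\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are now a standard tool for partial differential equations in high dimension, and the electronic Schr\"odinger equation is one of their most prominent applications \cite{Pfau,Hermann}. For some equations, networks of size polynomial in the dimension $d$ and the reciprocal accuracy are known to suffice \cite{Grohs}. One then says that DNNs overcome the curse of dimensionality. We ask whether they do so for electrons. It will be enough to consider the simplest nuclei.

\begin{definition}[Neutral hydrogen molecule]
Given protons at $\ba_1,\dots,\ba_n\in\R^3$, set, in Rydberg units,
\[
H=-\sum_{i=1}^n\Delta_i-\sum_{i,k}\frac2{|\bx_i-\ba_k|}+\sum_{i<j}\frac2{|\bx_i-\bx_j|}+\sum_{k<l}\frac2{|\ba_k-\ba_l|}.
\]
A wave function is a nonzero real antisymmetric $H^1$ function on $(\R^3\times\{0,1\})^n$, where $\{0,1\}$ is the spin. Its energy is $\mathcal E(\phi)=\ip\phi{H\phi}/\|\phi\|^2$, and $E=\inf\mathcal E$ is the ground-state energy.
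\end{definition}

Approximation theory has approached this equation through regularity. Yserentant \cite{Ys04} proved that its solutions have square-integrable mixed derivatives. For the Korobov spaces of functions with mixed derivatives, Montanelli and Du \cite{MD} obtained DNN rates whose exponent does not depend on $d$. Yang and Lu \cite{YL} proved the $H^1$ rate $N^{-2}L^{-2}$, up to logarithms, for width $N$ and depth $L$, and named the electronic Schr\"odinger equation as a motivating application. Their networks carry factors exponential in $d$, and they left the dependence on $d$ open. Later work extends the rates \cite{LZ,YF} and removes the exponential factors for symmetric Korobov functions \cite{LMXY}. A parallel line of work places electronic wave functions in Barron spaces \cite{Ys25,Eh,MY}. None of these results bounds the network size for a molecule by a polynomial in $n$.

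On the negative side, Gao and Duan \cite{GD} gave complexity-theoretic obstructions to representing certain lattice states by restricted Boltzmann machines. Computing the electronic energy is QMA-hard in the presence of designed external fields \cite{SV} or in a prescribed basis \cite{OIWF}. Two recent preprints \cite{OAI} prove QMA-hardness for the continuum Coulomb problem at an additive precision of order one, the second with unit nuclear charges. Their stated results do not require neutrality or separated nuclei. Moreover, the cost of computing an energy differs from the size of a good trial state: NP-hard Ising models have ground states with very short descriptions.

The remaining question is whether small networks \emph{exist} for neutral molecules, however hard they may be to train. To treat all architectures at once, we use only the fact that a small network can be evaluated quickly.

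\begin{definition}[Polynomial size]\label{def:size}
A sequence of real functions $\phi_n$ on $(\R^3\times\{0,1\})^n$ has \emph{polynomial size} if there is a polynomial $p$ with the following property. For all $n$ and $b$, some Boolean circuit with $p(n+b)$ gates computes $\phi_n$ to within $2^{-b}$ on $[-2^b,2^b]^{3n}$, in fixed-point notation, from the spins and the leading binary digits of the coordinates.

The $\phi_n$ are \emph{trial states of polynomial size} if, in addition, they are wave functions, $\|\phi_n\|\ge2^{-p(n)}$, and at least $99\%$ of $\int\phi_n^2$ comes from $[-2^{p(n)},2^{p(n)}]^{3n}$.
\end{definition}

ReLU networks of polynomial width and depth, with parameters bounded by $2^{\mathrm{poly}(n)}$, have polynomial size in this sense. Superpolynomial lower bounds for such general networks meet open problems in circuit complexity \cite{VRPS}. We therefore work under a standard hypothesis of cryptography.

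\begin{assumption}[Injective one-way functions]\label{owf}
There are injective maps $F_m:\{0,1\}^m\to\{0,1\}^{m'}$, computed by circuits of size polynomial in $m$, such that every sequence of polynomial-size circuits recovers a uniformly random $y$ from $F_m(y)$ with probability $m^{-\omega(1)}$.
\end{assumption}

The assumption holds, for example, if discrete logarithms modulo suitable primes are hard for circuits. It says nothing about quantum computers.

Under Assumption \ref{owf}, we answer the question in the negative. There are neutral hydrogen molecules with spectral gap at least $n^{-C}$ whose normalized ground states are at $L_2$ distance at least $1-o(1)$ from every sequence of polynomial size (Theorem \ref{thm:L2}). For every $\kappa>0$, there are also neutral hydrogen molecules on which all trial states of polynomial size satisfy
\[
\mathcal E(\phi_n)\ge E+n^{1-\kappa}
\]
for large $n$ (Theorem \ref{thm:energy}). In particular, an error $\varepsilon$ per electron cannot always be reached with size polynomial in $n$ and $1/\varepsilon$. In both results the distances between protons lie between $1$ and $n^C$. The protons are clamped and are not at equilibrium.

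The proof hides a one-way function in the spins of the ground state. Following the general plan of \cite{SV}, we pass through a Heisenberg model. That distant hydrogen atoms interact through Heisenberg exchange is classical physics \cite{Herring}. The difficulty is that an inverse-polynomial gap forces the atomic spacing to be $\mathcal O(\log n)$. The total van der Waals energy is then much larger than the atomic excitation energy, so ordinary perturbation theory does not apply. Theorem \ref{thm:mol}, which needs no complexity assumption, overcomes this with a localization whose additive error stays small as $n$ grows. A fixed-point argument then sets the exchange couplings exactly, although we know only their exponential order.

Section \ref{sec:pre} collects notation and tools. Section \ref{sec:mol} realizes Heisenberg models by molecules. Sections \ref{sec:L2} and \ref{sec:en} prove the lower bounds for the wave function and for the energy.

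\section{Preliminaries}\label{sec:pre}

\subsection{Notations of deep neural networks and spins}

\textbf{1}. A ReLU network is a composition of affine maps and the coordinatewise map $\max\{0,\cdot\}$. Suppose that its width and depth are polynomial in $n$ and its parameters are bounded by $2^{\mathrm{poly}(n)}$. On the cube in Definition \ref{def:size}, it is $2^{\mathrm{poly}(n+b)}$-Lipschitz in its inputs and parameters. Rounding therefore shows that it has polynomial size. The same holds for other Lipschitz activations computable in polynomial time, and for determinants of polynomial order whose entries are such networks.

\textbf{2}. Unmarked norms are $L_2$ norms or operator norms. An operator has \emph{ground state $\xi$ with gap $\gamma$} if the bottom of its spectrum is a simple eigenvalue with unit eigenvector $\xi$, and the rest of the spectrum is at least $\gamma$ higher. The sign of $\xi$ is chosen as convenient.

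\textbf{3}. Spins and qubits have the basis $|0\rangle,|1\rangle$, and the support of a vector refers to the product basis. We write $X,Y,Z$ for the Pauli matrices and $\bS=\frac12(X,Y,Z)$. The operator that swaps spins $k$ and $l$ is $2\bS_k\cdot\bS_l+\frac12$. Additive constants in spin Hamiltonians are ignored.

\textbf{4}. For a permutation $\pi$, let $(U_\pi f)(w_1,\dots,w_n)=f(w_{\pi^{-1}(1)},\dots,w_{\pi^{-1}(n)})$. The variables $w_i$ may be positions, spins, or both.

\textbf{5}. For Lipschitz functions with $\sum_\alpha\chi_\alpha^2=1$, the IMS formula reads
\[
\ip f{Hf}=\sum_\alpha\ip{\chi_\alpha f}{H\chi_\alpha f}-\int\sum_\alpha|\nabla\chi_\alpha|^2f^2 .
\]

\textbf{6}. The constant $C$ may change from line to line. It is absolute in Sections \ref{sec:pre} and \ref{sec:mol}, and may depend on the family $(F_m)$ afterwards.

\subsection{One-way functions}

\begin{lemma}[Goldreich--Levin \cite{GL}]\label{GL}
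Let $F$ be a map on $\{0,1\}^m$, and let $y,v\in\{0,1\}^m$ be independent and uniform. Suppose that a circuit with $S\ge m$ gates computes $y\cdot v\bmod2$ from $(F(y),v)$ with probability at least $\frac12+\tau$. Then a circuit with $(S/\tau)^C$ gates computes $y$ from $F(y)$ with probability at least $(\tau/m)^C$.
\end{lemma}

For $F=F_m$, consider the following unit vector on $q=m+m'$ qubits:
\begin{equation}\label{state}
2^{-m}\sum_{y,v}(-1)^{y\cdot v}\,|F(y),v\rangle .
\end{equation}
It is prepared by polynomially many Hadamard, NOT, controlled-NOT and Toffoli gates. Apply Hadamard gates to $m$ qubits, compute $F$ reversibly, return the work qubits to zero, and apply the same Hadamard gates again. By Lemma \ref{GL}, the signs in \eqref{state} are nevertheless hard to predict. This is the mechanism by which the Fourier transform of a Maiorana--McFarland bent function inverts a permutation; see \cite{Ro}.

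\subsection{Propositions of perturbation theory}

The next two propositions are versions of known results. We prove them in the form that we need. The first is the usual gadget lemma, as in \cite{BH}.

\begin{proposition}\label{gadget}
Let $H_0,V_1,V_2$ be bounded symmetric operators and let $P$ project onto $\ker H_0$. Assume that $H_0\ge1-P$, $PV_2P=0$ and $\|V_1\|,\|V_2\|\le\Lambda$, where $\Lambda\ge1$. Let $0<\gamma,\theta\le1$. Suppose that, on $\ker H_0$,
\[
H_{\rm eff}=PV_1P-PV_2H_0^{-1}V_2P
\]
is within $\gamma\theta^2/16$ of an operator with ground state $\xi$ and gap $\gamma$. If $t\ge C\Lambda^3/(\gamma\theta^2)$, then $H_t=t^2H_0+tV_2+V_1$ has a ground state within $\theta$ of $\xi$, with gap $\gamma/2$.
\end{proposition}

\begin{proof}
Let $e$ be the eigenvalue belonging to $\xi$. For a unit vector $f=g+h$ with $g=Pf$,
\[
\ip f{H_tf}=\ip g{H_{\rm eff}g}+\|tH_0^{1/2}h+H_0^{-1/2}V_2g\|^2+\mathcal O\big(t\Lambda\|h\|^2+\Lambda\|h\|\big).
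\]
Also $\ip f{H_tf}\ge t^2\|h\|^2-3t\Lambda\|h\|-\Lambda$. Hence either $\ip f{H_tf}\ge4\Lambda^2\ge e+\gamma$, or $\|h\|\le5\Lambda/t$. In both cases
\[
\ip f{H_tf}\ge e+\gamma\big(1-|\ip f\xi|^2\big)-\gamma\theta^2/8 .
\]
The Rayleigh quotient of $\xi-t^{-1}H_0^{-1}V_2\xi$ is at most $e+\gamma\theta^2/8$. The min-max principle gives both claims.
\end{proof}

The second gives a gap that is uniform in the number of weakly coupled systems. The method is due to Kirkwood and Thomas \cite{KT}, in the form developed in \cite{Ya,BDL}.

\begin{proposition}\label{KT}
There is an absolute $\varepsilon>0$ with the following property. Let $h_k\ge0$ act on the $k$-th factor of a finite tensor product, with compact resolvent and with ground state $\Omega_k$ of energy $0$ and gap $\frac12$. Let $W_{kl}$ be symmetric and act on factors $k,l$, with $\max_k\sum_l\|W_{kl}\|\le\varepsilon$. Then $\sum_kh_k+\sum_{k<l}W_{kl}$ has a ground state with gap $\frac14$.
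\end{proposition}

\begin{proof}
Put $H_0=\sum h_k$, $W=\sum W_{kl}$ and $\Omega=\bigotimes\Omega_k$. Decompose a vector as $v=\sum_Iv_I$, where $v_I$ is orthogonal to $\Omega_k$ in the factors $k\in I$ and equals $\Omega_k$ in the others. Let $\hat v_I$ be the rank-one operator on the factors in $I$ that maps $\bigotimes_{k\in I}\Omega_k$ to $v_I$ and annihilates its orthogonal complement. Put $\hat v=\sum\hat v_I$, so that $\hat v\Omega=v$. These operators commute, $\hat v_I\hat w_J=0$ when $I\cap J\ne\emptyset$, and $[H_0,\hat v]=\widehat{H_0v}$ for $v$ in the domain of $H_0$. Thus
\[
e^{-\hat v}(H_0+W)e^{\hat v}=H_0+\widehat{H_0v}+\sum_{k<l}\widetilde W_{kl},\qquad\widetilde W_{kl}=e^{-\hat v}W_{kl}e^{\hat v}.
\]
Only the sets $I$ that meet $\{k,l\}$ matter in $\widetilde W_{kl}$, and a product of three such $\hat v_I$ vanishes.

On vectors with $v_\emptyset=0$, use the norm $|v|=\max_j\sum_{I\ni j}\|v_I\|$ and define
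\[
\mathcal G(v)_I=-H_0^{-1}\sum_{k<l}(\widetilde W_{kl}\Omega)_I,\qquad I\ne\emptyset.
\]
This is a polynomial of degree at most four, with terms $\hat v_{I_1}\cdots W_{kl}\cdots\hat v_{I_r}\Omega$. Each term has at most four nonzero components $I$, and these agree with $\bigcup_iI_i$ outside $\{k,l\}$.

We claim that each multilinear part of $\mathcal G$ has norm at most $C\varepsilon$. Fix $j$ and sum over $I\ni j$. If $j\in\{k,l\}$, the sum over pairs costs $\varepsilon$, and the sum over each $I_i$ costs $2|v|$. Otherwise $j\in I_i$ for some $i$. The sum over pairs meeting this $I_i$ costs $\varepsilon|I_i|$, while $H_0^{-1}$ gains $2/|I|\le6/|I_i|$. The sums over the sets again cost at most $2|v|$ each. This proves the claim. For small $\varepsilon$, the map $\mathcal G$ is a contraction of the unit ball. Its fixed point $v$ gives an eigenvector $e^{\hat v}\Omega$, with some eigenvalue $e_0$.

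Let $e^{\hat v}w$ be any eigenvector with eigenvalue $e_0+\lambda$, where $\lambda\le\frac14$. Commuting $\hat w$ through the conjugated operator gives
\[
(\lambda-H_0)w=\sum_I\ \sum_{\{k,l\}\cap I\ne\emptyset}[\widetilde W_{kl},\hat w_I]\Omega .
\]
In the norm $\sum_I\|w_I\|$, the operators $\hat w_I$ and $\widetilde W_{kl}$ are bounded by $\|w_I\|$ and $C\|W_{kl}\|$. Hence $\frac14\sum|I|\|w_I\|\le C\varepsilon\sum|I|\|w_I\|$, and $w$ is a multiple of $\Omega$. Since the spectrum is discrete, the proof is complete.
\end{proof}

\section{Heisenberg Models in Neutral Hydrogen Molecules}\label{sec:mol}

In this section we prescribe the spin structure of a molecular ground state by placing the protons. No complexity assumption is used.

\begin{definition}\label{flex}
Let $0<\beta\le0.01$. A connected graph on $n\ge3$ vertices is \emph{$\beta$-flexible} if, for all numbers $\rho_e\in[1-\beta,1+\beta]$ attached to its edges, its vertices can be placed in a slab of thickness $6$ in $\R^3$ so that each edge $e$ has length $\rho_e$ and non-adjacent vertices are at distance at least $1.15$. The placement must depend continuously on $(\rho_e)$.
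\end{definition}

For a unit function $u$ supported in a product of $n$ disjoint balls, define an isometry from spin states to antisymmetric functions by
\[
\mathcal I_u\xi=\frac1{\sqrt{n!}}\sum_\pi\operatorname{sgn}(\pi)\,U_\pi(u\otimes\xi).
\]

\begin{theorem}\label{thm:mol}
For every $\beta\in(0,0.01]$ there is $C_0$ with the following property. Consider a $\beta$-flexible graph on $n\le\Lambda$ vertices and numbers $j_e\in[1/\Lambda,\Lambda]$. Suppose that $\sum_{e=\{k,l\}}j_e\,\bS_k\cdot\bS_l$ has ground state $\xi$ with gap $1/\Lambda$. Put $R=C_0\log\Lambda$ and $\gamma=e^{-3R}$. Then there is a neutral hydrogen molecule with $n$ protons, at mutual distances between $0.99R$ and $2nR$, such that:

(i) On antisymmetric functions, $H$ has a ground state $\psi$ with gap $\gamma$.

(ii) $\|\psi-\mathcal I_u\xi\|\le1/\Lambda$ for a unit function $u\ge0$ supported where $|\bx_k-\ba_k|\le R/4$ for all $k$.

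(iii) There is $\mu$ such that the Hamiltonian $H^{(n')}$ of these protons with $n'\ne n$ electrons satisfies $H^{(n')}\ge E-\mu(n'-n)+\gamma$.
\end{theorem}

Before the proof, we study an arbitrary placement from Definition \ref{flex}, dilated by $R$. Edge $e$ then has length $r_e=\rho_eR$. Fix a small constant $\delta>0$, depending only on $\beta$, and put
\[
\ell=\delta R,\qquad c=\delta/2,\qquad\eta=ne^{-\delta\ell}.
\]
In this section $o(1)$ denotes a quantity that tends to zero as $R/\log n\to\infty$, with $\delta$ fixed and uniformly in everything else. In particular $\eta=o(1)$. Let $b_k$ be the ball of radius $\ell$ about $\ba_k$, and let $B_\pi=\prod_ib_{\pi(i)}$ and $B=\bigcup_\pi B_\pi$.

Because of the slab, a ball of radius $r\ge R/4$ contains at most $C(r/R)^2$ protons. Therefore, for all $\by$ and $k$,
\begin{equation}\label{sums}
\sum_{l:\,|\by-\ba_l|\ge R/4}\frac{\ell}{|\by-\ba_l|^2}\le\frac{C\ell\log n}{R^2}=o(1),\qquad\sum_{l\ne k}\frac{\ell^2}{|\ba_k-\ba_l|^3}\le\frac CR .
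\end{equation}

Let $h_k=-\Delta-2/|\bx-\ba_k|$ on $b_k$, with Dirichlet conditions. Its first eigenvalue is $-1+o(1)$, its second is at least $-\frac14$, and its ground state is within $o(1)$ of $\varphi_k=\pi^{-1/2}e^{-|\bx-\ba_k|}$. Two confined atoms interact through
\[
W_{kl}=\frac2{|\bx_k-\bx_l|}-\frac2{|\bx_k-\ba_l|}-\frac2{|\ba_k-\bx_l|}+\frac2{|\ba_k-\ba_l|},\qquad|W_{kl}|\le\frac{C\ell^2}{|\ba_k-\ba_l|^3}.
\]
For a set $A$ of atoms, let $H_A=\sum_{k\in A}h_k+\sum_{k<l\in A}W_{kl}$. By \eqref{sums} and Proposition \ref{KT}, it has a ground state $\Phi_A\ge0$ with gap $\frac14$. Call its energy $E_A$, and write $\Phi$ and $E_*$ when $A$ contains all atoms. Removing the terms $W_{kl}$ that involve an atom outside $A$ gives
\begin{equation}\label{EA}
E_A=E_*+(1+o(1))(n-|A|).
\end{equation}

The next proposition compares $H$ with the exact energy $E_*$, which already contains the van der Waals forces. Define
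\[
\theta(r)=\frac\pi2\cdot\frac{e^{\delta(r-\ell/2)}-1}{e^{\delta\ell/2}-1}\quad\text{on }[\ell/2,\ell],
\]
extended by $0$ to the left and by $\pi/2$ to the right. Put $\chi_k(\bx)=\cos\theta(|\bx-\ba_k|)$ for $1\le k\le n$, and $\chi_0(\bx)=\sin\theta(\min_k|\bx-\ba_k|)$. Then $\sum_{k\ge0}\chi_k^2=1$. Since $\theta\le\frac\pi2\sin\theta$, the exponential profile gives
\begin{equation}\label{ims}
\sum_{k\ge0}|\nabla\chi_k|^2\le5\delta^2\chi_0^2+e^{-\delta\ell}.
\end{equation}
Let $\mathcal N=\sum_i\chi_0(\bx_i)^2$, a smoothed count of the electrons outside the atoms.

\begin{proposition}\label{ineq}
On $L_2(\R^{3n})$, with no symmetry imposed,
\begin{equation}\label{main}
H\ge E_*+(1-\delta)\mathcal N+c(1-P)-\eta,
\end{equation}
where $P$ is a sum of rank-one orthogonal projections, one in each $L_2(B_\pi)$. Moreover, there is an absolute $\mu$ such that $H^{(n')}\ge E_*-\mu(n'-n)+c$ for all $n'\ne n$.
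\end{proposition}

\begin{proof}
Take any number $n'\ge0$ of electrons. For $\alpha\in\{0,\dots,n\}^{n'}$, put $\chi_\alpha=\prod_i\chi_{\alpha_i}(\bx_i)$. We bound the Rayleigh quotient of $\chi_\alpha f$ from below.

Let $n_k$ count the electrons with label $k$, and let $A=\{k\ge1:n_k=1\}$. Call a particle a \emph{defect} if it does not belong to an atom of $A$. Suppose that there are $p$ defect protons and $p'$ defect electrons, and put $t=\sum_{k\ge1}\lfloor n_k/2\rfloor$. Then
\[
p'-p=n'-n,\qquad p'\le n_0+3t.
\]
We split the energy into three parts.

\emph{The atoms of $A$.} By \eqref{EA}, they contribute at least $E_*+(1-o(1))p$.

\emph{Defects against the atoms of $A$.} A defect electron is at distance $r\ge\ell/2$ from each proton of $A$. Its interaction with that atom is at least $2/(r+\ell)-2/r\ge-2\ell/r^2$. For a defect proton, $r\ge2\ell$ and the interaction is at least $-4\ell/r^2$. At most one proton of $A$ has $r<R/4$. By \eqref{sums}, this part is at least $-o(1)(p+p')$.

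\emph{The defects themselves.} We use Onsager's smearing argument \cite{LS}. Let $w(\bx)$ be the Coulomb interaction of two uniform unit charges on balls of radius $\ell/4$ whose centers differ by $\bx$. This kernel is positive definite, $0\le w\le\min\{1/|\bx|,C/\ell\}$, and $w=1/|\bx|$ for $|\bx|\ge\ell/2$. The total interaction of the defects through $w$ is therefore at least $-C(p+p')/\ell$.

The remainder $1/|\bx|-w\ge0$ produces attraction only between an electron with label $k\ge1$ and proton $k$. Keep its repulsive part only for $t$ disjoint pairs of electrons with a common label $k\ge1$. The Hamiltonian of two electrons and one proton is at least $-2+c_0$ for some absolute $c_0\in(0,1]$. Indeed, without repulsion it has the isolated simple eigenvalue $-2$, and the repulsion is strictly positive. Each pair thus contributes at least $-2+c_0-o(1)$. An unpaired electron with label $k\ge1$ contributes at least $-1$, and one with label $0$ at least $0$. This part is therefore at least $-(p'-n_0)+c_0t-o(1)(p+p')$.

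Adding the three parts, the Rayleigh quotient of $\chi_\alpha f$ is at least
\[
E_*-(n'-n)+(1-o(1))n_0+(c_0-o(1))t-o(1)|n'-n|.
\]
Now apply the IMS formula, with \eqref{ims} and $\sum_\alpha\chi_\alpha^2n_0=\mathcal N$. For small $\delta$ we obtain
\begin{equation}\label{sector}
H^{(n')}\ge E_*-(n'-n)+\sum_\alpha\chi_\alpha^2\Big[\Big(1-\frac\delta2\Big)n_0+\frac{c_0}2t\Big]-o(1)|n'-n|-n'e^{-\delta\ell}.
\end{equation}

Let $n'=n$. The bracket is at least $(1-\delta)n_0+c$ unless $n_0=t=0$, that is, unless $\alpha$ is a permutation $\pi$. In that case the gap of the confined system adds at least
\[
c\big(\|\chi_\pi f\|^2-\ip{\chi_\pi U_\pi\Phi}f^2\big)
\]
to the quadratic form. This proves \eqref{main}, with $P$ the projection onto the span of the functions $\chi_\pi U_\pi\Phi$, which have disjoint supports and norm at most one.

If $n'\ne n$, the bracket is at least $c_0p'/6\ge\frac{c_0}{12}(n'-n+|n'-n|)$, and $n'e^{-\delta\ell}=o(1)|n'-n|$. The second claim follows from \eqref{sector}, with $\mu=1-c_0/12$ and $\delta\le c_0/12$.
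\end{proof}

The states in the range of $\mathcal I_\Phi$ have energy $E_*$, so $E_*-\eta\le E\le E_*$. Since $P$ has finite rank, \eqref{main} shows that $E$ is an eigenvalue. Any normalized antisymmetric eigenfunction $\psi$ for $E$ satisfies
\begin{equation}\label{tail}
\|(1-1_B)\psi\|^2\le\eta/c .
\end{equation}
On the space without symmetry, put $K=H-E+c1_B$. By \eqref{main},
\begin{equation}\label{K}
K\ge(1-\delta)\mathcal N+c(1+1_B-P)-\eta\ge(1-\delta)\mathcal N+c/2 .
\end{equation}
We can therefore define the Birman--Schwinger operator and its blocks,
\[
T=c\,1_BK^{-1}1_B,\qquad T_\pi=1_{B_\id}T1_{B_\pi}.
\]
We identify an edge $e$ with the transposition of its ends. The tunneling estimates below use the methods of Agmon \cite{Ag} and Simon \cite{Si}.

\begin{proposition}\label{tunnel}
(a) $T_\id$ has a simple top eigenvalue $\lambda=1+o(1)$, and the rest of its spectrum is at most $\frac12+o(1)$. Its unit eigenvector $u\ge0$ satisfies $\|u-\Phi\|=o(1)$.

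(b) The sum of $\|T_\pi\|$ over all $\pi\ne\id$ that are not edges is at most $e^{-2.2R}$.

(c) For each edge $e$, the number $J_e=\ip u{TU_eu}$ satisfies
\[
e^{-2r_e-C\delta R}\le J_e\le\|T_e\|\le e^{-2r_e+C\delta R}.
\]
\end{proposition}

\begin{proof}
Dropping $\mathcal N$ from the first inequality in \eqref{K} and inverting gives $T\le\frac12(1+P)+o(1)$. Also $\ip\Phi{T\Phi}\ge c/\ip\Phi{K\Phi}\ge c/(c+\eta)$. These two facts prove (a). The eigenvector is nonnegative because $K^{-1}$ preserves positivity.

\emph{Upper bounds.} Let $g_i(\bx)$ be the minimum of $1.15R$ and the length of a shortest path from $b_i$ to $\bx$, where the parts of a path inside the balls $b_k$ are not counted. Then $g_i$ is $1$-Lipschitz and constant on each ball. A path from $b_i$ to $b_k$ through a third ball has length more than $1.15R$. Hence $g_i\ge\min\{|\ba_i-\ba_k|-2\ell,\,1.15R\}$ on $b_k$.

The function $G=(1-\delta)\sum_ig_i(\bx_i)$ vanishes on $B_\id$ and has a constant value $G_\pi$ on $B_\pi$. It satisfies $|\nabla G|^2\le(1-\delta)\mathcal N$. By \eqref{K},
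\[
\ip f{e^GKe^{-G}f}=\ip f{(K-|\nabla G|^2)f}\ge\tfrac c2\|f\|^2 .
\]
Thus $\|e^GK^{-1}e^{-G}\|\le2/c$, and $\|T_\pi\|\le2e^{-G_\pi}$. This gives the upper bound in (c). For small $\delta$, a transposition that is not an edge has $G_\pi\ge2.25R$. A permutation that moves $j\ge3$ points has $G_\pi\ge0.97jR$, and there are at most $n^j$ of them. Summing proves (b).

\emph{Lower bound.} Let $e=\{1,2\}$, $r=r_e$ and $A=\{3,\dots,n\}$. We have
\[
J_e=c\int_0^\infty\ip u{e^{-tK}U_eu}\,dt,
\]
with a nonnegative integrand. Take $t\in[r/2,r/2+1]$ and use the Feynman--Kac formula. Keep only the paths with the following properties:
\begin{itemize}
\item each electron $k\in A$ stays in $b_k$;
\item electrons $1,2$ start within distance $1$ of $\ba_1,\ba_2$ and end within distance $1$ of $\ba_2,\ba_1$;
\item these two electrons stay within $\ell$ of the uniform straight motion between their endpoints, and $\int_0^t|\bx_1-\bx_2|^{-1}ds\le\ell$.
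\end{itemize}
For the two Brownian bridges, the last condition has probability $1-o(1)$. Indeed, their fluctuations have size $\mathcal O(\sqrt R)$, and the mean of the integral is at most $C\int_0^t\min\{s,t-s\}^{-1/2}ds\le C\sqrt R$.

Along these paths, electrons and protons $1,2$ remain at distance at least $R/4$ from the protons of $A$. By \eqref{sums}, their interaction with the atoms of $A$ is $o(1)$. So is the repulsion of protons $1,2$, and the attraction of electrons $1,2$ to these protons only increases the path weight. Finally, the path lies in $B$ for a time at most $C\ell$. Let $\zeta(\bx_1,\bx_2)$ be the indicator of the starting region, and put $v=\int\zeta u\,d\bx_1d\bx_2$. Then
\[
\ip u{e^{-tK}U_eu}\ge e^{tE-C\ell}\,(4\pi t)^{-3}e^{-(r+2)^2/(2t)}\,\ip v{e^{-tH_A}v}.
\]
The last factor is at least $e^{-tE_A}\ip u{\zeta\otimes\Phi_A}^2$. The full confined Hamiltonian differs from $h_1+h_2+H_A$ by $o(1)$ in norm, and both have gap $\frac14$. So $\Phi$, and hence $u$, is within $o(1)$ of $\varphi_1\otimes\varphi_2\otimes\Phi_A$. It follows that $\ip u{\zeta\otimes\Phi_A}\ge1/C$. By \eqref{EA}, $E_A-E=2+o(1)$. Since $2t+r^2/(2t)=2r+\mathcal O(1)$, integration over $t$ proves the lower bound.
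\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mol}]
We first choose the placement. The quadratic form of $H$ on $H^1$ is norm-continuous in the proton positions. So are the maps $1_{B_\pi}:H^1\to L_2$, by Sobolev's inequality. Hence $E$, $T_\pi$, $u$ and $J_e$ are continuous functions of $(\rho_e)$. By Proposition \ref{tunnel}(c),
\[
\log\big(2e^{2R}J_e/j_e\big)=2(1-\rho_e)R+\mathcal O(\delta R+\log\Lambda).
\]
Choose $\delta$ small compared with $\beta$, and then $C_0$ large. The right side is positive whenever $\rho_e=1-\beta$ and negative whenever $\rho_e=1+\beta$. By the Poincar\'e--Miranda theorem, a continuous vector field on a cube with these signs on opposite faces has a zero. We thus obtain a placement with
\[
2e^{2R}J_e=j_e\quad\text{for every edge }e.
\]

Let $T$ act on antisymmetric functions on $B$, including spin. Write $T=T_0+T'$, where $T_0$ is the block-diagonal part. By Proposition \ref{tunnel} and Schur's test, $\|T'\|\le e^{-1.9R}$. The kernel of $\lambda-T_0$ is the range of $\mathcal I_u$. On spin states,
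\[
-e^{2R}\,\mathcal I_u^*T'\mathcal I_u=-e^{2R}\sum_{\pi\ne\id}\operatorname{sgn}(\pi)\ip u{TU_\pi u}U_\pi=\sum_{e=\{k,l\}}j_e\Big(\bS_k\cdot\bS_l+\frac14\Big)+\mathcal O(e^{-0.2R}).
\]
Apply Proposition \ref{gadget} with $H_0=3(\lambda-T_0)$, $V_1=-e^{2R}T'$, $V_2=0$ and $t^2=e^{2R}/3$. Here $\|V_1\|\le e^{0.1R}$, so its hypotheses hold with gap $1/\Lambda$ and $\theta=1/(2\Lambda)$ if $C_0$ is large. The top eigenvalue of $T$ is therefore simple and separated from the rest of the spectrum by $\gamma'=e^{-2R}/(2\Lambda)$. Its eigenvector is within $1/(2\Lambda)$ of $\mathcal I_u\xi$.

On antisymmetric functions we have $K\ge c1_B$, so $T\le1$. Also $K\psi=c1_B\psi$ gives $T1_B\psi=1_B\psi$. The top eigenvalue is thus $1$, with eigenvector proportional to $1_B\psi$. Together with \eqref{tail} and $\eta=ne^{-\delta^2R}$, this proves (ii).

The operator $cK^{-1/2}1_BK^{-1/2}$ has the same nonzero spectrum as $T$. Hence $c1_B\le(1-\gamma')K$ on a subspace of codimension one. On that subspace, $H-E\ge\gamma'K\ge c\gamma'/2\ge\gamma$, which proves (i). Part (iii) follows from Proposition \ref{ineq}, since $E_*\ge E$ and $c\ge\gamma$.
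\end{proof}

\section{Lower Bounds for Ground States in the $L_2$ and $H^1$ Norms}\label{sec:L2}

We now show that, for suitable molecules, a network of polynomial size is asymptotically no closer to the ground state in $L_2$ than the zero function is.

\begin{theorem}\label{thm:L2}
Under Assumption \ref{owf}, there is a sequence of neutral hydrogen molecules with the following properties. They have $n\to\infty$ protons at mutual distances between $1$ and $n^C$, and ground states $\psi_n$ with gap $n^{-C}$. Every sequence $\phi_n$ of polynomial size satisfies
\[
\liminf_{n\to\infty}\|\psi_n-\phi_n\|_{L_2}\ge1,
\]
and hence the same bound in $H^1$. The $\phi_n$ need not be antisymmetric.
\end{theorem}

Before the proof, we encode the state \eqref{state} in a Heisenberg model. We combine Kitaev's clock \cite{KSV}, a mediator construction in the spirit of \cite{BH}, the four-spin encoding of Cubitt and Montanaro \cite{CM}, and the singlet mediators of Piddock and Montanaro \cite{PM}. We give the details because we need a flexible graph and an encoding with disjoint supports.

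\begin{proposition}\label{spin}
There is an absolute $\beta$ such that, for all large $m$, some Heisenberg model satisfies the hypotheses of Theorem \ref{thm:mol} with $m\le q\le n\le\Lambda\le m^C$ and has its ground state within $C/m$ of
\begin{equation}\label{xistar}
\xi^*=2^{-m}\sum_{y,v}(-1)^{y\cdot v}\,\Xi_{(F(y),v)},\qquad\Xi_z=\xi_0\otimes\xi_{1,z_1}\otimes\dots\otimes\xi_{q,z_q}.
\end{equation}
Here the spins are divided into $q+1$ groups, all factors are real unit vectors, and $\xi_{j,0},\xi_{j,1}$ have disjoint supports.
\end{proposition}

\begin{proof}
We apply Proposition \ref{gadget} a fixed number of times, always with $\theta=1/m$. The numbers of spins, the coefficients and the inverse gaps therefore remain polynomial in $m$.

\emph{Step 1: a clock.} Take the circuit for \eqref{state} and extend it so that each of the $q$ output bits is repeated $q$ times. Append identity gates until there are $L_0=2^r-1\le m^C$ gates $G_t$, with the original ones forming a fraction at most $m^{-2}$. Each $G_t$ is a real symmetric involution.

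Represent the times $0,\dots,L_0$ by a Gray code on $r$ further qubits, so that $t-1$ and $t$ differ in one bit $i(t)$. A \emph{conjunction} will mean a projection that fixes the values of some bits. Let $\Pi_t$ fix the $r-1$ common bits of $t-1$ and $t$, and consider
\begin{equation}\label{clock}
\sum_{t=1}^{L_0}\Pi_t(1-X_{i(t)}G_t)+|0\rangle\langle0|_{\rm clock}\otimes(1-|0\rangle\langle0|_{\rm data}).
\end{equation}
Conjugate by $\sum_t|t\rangle\langle t|\otimes G_t\cdots G_1$. The result is the Laplacian of a path, with a unit potential at one end whenever the data are nonzero. Thus \eqref{clock} has gap $1/(CL_0^2)$, and its ground state is proportional to $\sum_t|t\rangle\otimes G_t\cdots G_1|0\rangle$. This state is within $2/m$ of the uniform clock state times the output of the circuit.

The complement of a conjunction is a sum of conjunctions, indexed by the first violated condition. Splitting according to the controls of the gates, \eqref{clock} becomes a sum of terms $\Pi$ and $\Pi(1-X_iG)$. Here $\Pi$ is a conjunction, and $G$ is $1$, or is $X$ or $(X+Z)/\sqrt2$ on one data qubit. Use $1-X_iG=2-\frac12(X_i+G)^2$ and $\Pi=1-(1-\Pi)$. Up to a constant, \eqref{clock} becomes
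\[
-\sum_a\Pi_aA_a^2 ,
\]
where $\Pi_a$ is a conjunction, and $A_a$ is a constant or $(X_i+G)/\sqrt2$, acting on qubits not fixed by $\Pi_a$.

\emph{Step 2: two-qubit terms.} Add one qubit for each $a$. Let $\nu_a$ count the violated conditions of $\Pi_a$; it is a sum of one-qubit operators. Take
\[
H_0=\sum_a|1\rangle\langle1|_a(1+M\nu_a),\qquad V_2=\sum_aX_aA_a,\qquad V_1=0 .
\]
Then $H_{\rm eff}=-\sum_a(1+M\nu_a)^{-1}A_a^2$. Since $\|(1+M\nu_a)^{-1}-\Pi_a\|\le1/M$, a polynomially large $M$ suffices. The new Hamiltonian has real symmetric one-qubit terms and, for each pair of qubits, at most one product $G\otimes G'$ of real symmetric matrices.

\emph{Step 3: Heisenberg terms of both signs.} Replace each qubit by a block of four spins, and let $H_0$ be the sum over blocks of $\frac12(\bS_1+\dots+\bS_4)^2$. The kernel in one block has the basis
\[
\bar0=\tfrac12(|01\rangle-|10\rangle)^{\otimes2},\qquad\bar1=\tfrac1{\sqrt{12}}\big(2|0011\rangle+2|1100\rangle-(|01\rangle+|10\rangle)^{\otimes2}\big).
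\]
On this plane, the operators $Q_p=(\bS_1+\bS_p)^2$, $p=2,3,4$, are twice the projections onto three distinct lines. They therefore span the real symmetric matrices. Since the total spin vanishes, on this plane we also have
\[
Q_2+Q_3+Q_4=3,\qquad(\bS_1+\bS_p)\cdot(\bS_1+\bS_{p'})=0\quad(p\ne p').
\]
Hence $\bA=\sum_p\alpha_p(\bS_1+\bS_p)$ has $\bA^2=\sum_p\alpha_p^2Q_p$ there. Modulo constants, this can be any real symmetric matrix.

Let $\bA,\bB$ be such operators in two blocks. Their components map total spin $0$ to total spin $1$, so $\bA\cdot\bB$ maps $\ker H_0$ into the eigenspace $H_0=2$. By rotation invariance, $PA^\mu A^\nu P=\frac13\delta_{\mu\nu}\bA^2P$. A term $\bA\cdot\bB$ in $V_2$ thus contributes $-\frac16\bA^2\otimes\bB^2$ to $H_{\rm eff}$. There are no cross terms, since different pairs excite different sets of blocks. We obtain each required product $G\otimes G'$ up to one-qubit terms. A combination $V_1$ of the $Q_p$ then gives all one-qubit terms their required values. The result has the form $\sum_{i<j\le n_1}g_{ij}\bS_i\cdot\bS_j$.

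\emph{Step 4: a grid.} Put $L=5n_1$. Replace spin $i$ by two large spins $\bA_i,\bB_i$ of magnitudes $(L+1)/2$ and $L/2$. Take $H_0=\sum_i[(\bA_i+\bB_i)^2-\frac34]$, whose kernel carries one spin $\bS_i$ of magnitude $\frac12$ for each $i$. The projection theorem for angular momentum gives
\[
P\bA_iP=\tfrac{L+3}3\bS_i,\qquad P\bB_iP=-\tfrac L3\bS_i .
\]
So $V_1=-\frac9{L(L+3)}\sum_{i<j}g_{ij}\bA_i\cdot\bB_j$ and $V_2=0$ reproduce the previous model.

Next, replace $\bA_i$ by a row of ordinary spins at the points $\sqrt3(k,5i,0)$, $0\le k\le L$. Replace $\bB_j$ by a column at $\sqrt3(5j,k,1)$, $1\le k\le L$. On each of these chains, let $D$ be the sum of $1-U_e$ over neighboring pairs $e$. Its kernel is the symmetric subspace, which carries the required large spin.

Writing a transposition $\pi$ as a product of neighboring ones gives $1-U_\pi\le4LD$. The sum of $1-U_\pi$ over all transpositions is the deficit of the squared total spin from its maximum, so it is at least $1$ off the symmetric subspace. We may thus take $H_0=4L^3\sum D$. On its kernel, a single spin acts as the total spin of its chain divided by the number of spins in that chain. Each term $\bA_i\cdot\bB_j$, $i\le j$, is therefore obtained from a coupling in $V_1$ on the vertical \emph{rung} where row $i$ crosses column $j$.

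\emph{Step 5: positive couplings.} Replace each edge $\{k,l\}$ of the grid, with coupling $g$, by two new spins $a,b$. Include $\bS_a\cdot\bS_b+\frac34$ in $H_0$, and include in $V_2$ the term
\[
\sqrt{2|g|}\,(\bS_k\cdot\bS_a+\bS_l\cdot\bS_a)\ \text{ if }g<0,\qquad\sqrt{2g}\,(\bS_k\cdot\bS_a+\bS_l\cdot\bS_b)\ \text{ if }g\ge0 .
\]
Its contribution to $H_{\rm eff}$ is $-\frac{|g|}2(\bS_k\pm\bS_l)^2$, with the upper sign for $g<0$. Up to a constant, this is $g\bS_k\cdot\bS_l$. All couplings are now nonnegative. For a large enough polynomial $\Lambda$, raising those below $1/\Lambda$ to $1/\Lambda$ preserves half of the gap and moves the ground state by at most $1/m$.

\emph{Step 6: flexibility.} Row and column edges have $g<0$. For a row edge, put $a$ and $b$ at distances $\frac12$ and $\frac32$ below its midpoint. For a column edge, put them at the same distances above. For a rung, translated to run from $k=0$ to $l=(0,0,\sqrt3)$, put
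\[
\begin{array}{lll}
a=\big(\tfrac1{\sqrt8},\tfrac1{\sqrt8},\tfrac{\sqrt3}2\big),&b=\big(\tfrac3{\sqrt8},\tfrac3{\sqrt8},\tfrac{\sqrt3}2\big)&\text{if }g<0,\\[1mm]
a=(0,s,\sqrt3-1),&b=(s,0,1),\quad s=(2\sqrt3-3)^{1/2},&\text{if }g\ge0 .
\end{array}
\]
All edges have length $1$, and all non-adjacent pairs are more than $1.2$ apart. Indeed, within a row or column with its new spins, non-adjacent distances are at least $\sqrt3$. The new rung spins differ in height by at least $\sqrt3-\frac12$ from the new row and column spins. Their least distance to a non-adjacent grid vertex is $(s^2+1)^{1/2}>1.2$. The remaining pairs are at least $\sqrt3$ apart.

Keep the grid vertices fixed. Each replaced edge has three lengths, and as functions of $(a,b)$ these have independent differentials, because the path from $k$ to $l$ is not straight. Only three shapes occur, up to rigid motions. The implicit function theorem gives $\beta$-flexibility with an absolute $\beta$.

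\emph{Step 7: the encoding.} All auxiliary qubits and spins are in a fixed state, which we collect in $\xi_0$. After Step 3, the bit $z_j$ is represented by $\bar0^{\otimes q}$ or $\bar1^{\otimes q}$. The second vector has squared norm $3^{-q}$ on the support of the first. Delete that part and renormalize. Doing so for all $j$ changes the state by at most $2q3^{-q/2}$. Step 4 preserves disjointness of supports, because it maps the two basis states of a spin to real vectors with different total magnetization. Step 5 only adds auxiliary spins. This proves \eqref{xistar}.
\end{proof}

Apply Theorem \ref{thm:mol} to this model, and call the molecule $\mathcal M_m$. Its gap is $\gamma\ge m^{-C}$, and its ground state satisfies
\begin{equation}\label{close}
\|\psi-\psi^*\|\le C/m,\qquad\psi^*=\mathcal I_u\xi^* .
\end{equation}
Let $\Sigma=\{\psi^*\ne0\}$. The next proposition turns an approximation of $\psi^*$ into a circuit that inverts $F$. The circuit does not have to compute $u$.

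\begin{proposition}\label{decode}
Fix $\tau\in(0,1]$ and let $m$ be large. Suppose that $\|\phi\|_{L_2(\Sigma)}\le1$ and $|\ip\phi{\psi^*}|\ge\tau$. Suppose also that, for each choice of positions occurring in $\Sigma$, a circuit with $S\ge n$ gates computes $\phi$ from the spins to within $2^{-n^4}$. Then a circuit with $S^C$ gates inverts $F_m$ with probability at least $m^{-C}$.
\end{proposition}

\begin{proof}
We may assume that the inner product is positive. The unit functions $\Psi_z=\mathcal I_u\Xi_z$ have disjoint supports. Draw independently a uniform permutation $\pi$, positions $\bx$ with density $u^2$, a spin string $s_0$ with law $\xi_0^2$, and strings $s_{j,b}$ with laws $\xi_{j,b}^2$ for $j\le q$ and $b=0,1$. Call these data $\omega$.

Let $w_\omega(z)$ be the configuration with positions $\bx$ and spins $(s_0,s_{1,z_1},\dots,s_{q,z_q})$, with the electrons relabeled by $\pi$. For fixed $z$, it has density $\Psi_z^2$. Put
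\[
\Upsilon_\omega(z)=2^m\,\phi(w_\omega(z))/\Psi_z(w_\omega(z)).
\]
Take $z=(F(y),v)$ with $y,v$ uniform. Since $F$ is injective,
\[
\mathbb E\,(-1)^{y\cdot v}\Upsilon=\ip\phi{\psi^*}\ge\tau,\qquad\mathbb E\,\Upsilon^2=\|\phi\|_{L_2(\Sigma)}^2\le1 .
\]
Let $\overline\Upsilon$ be the truncation of $\tau\Upsilon/2$ to $[-1,1]$. It differs from $\tau\Upsilon/2$ by at most $(\tau\Upsilon/2)^2$. Hence $\mathbb E(-1)^{y\cdot v}\overline\Upsilon\ge\tau^2/4$.

The denominator of $\Upsilon$ is
\[
\pm(n!)^{-1/2}u(\bx)\,\xi_0(s_0)\prod_j\xi_{j,z_j}(s_{j,z_j}).
\]
Some one of the $2q+2$ numbers $u(\bx)$, $\xi_0(s_0)$, $\xi_{j,b}(s_{j,b})$ has modulus below $2^{-n^2}$ with probability at most $(2q+2)(CR^3)^n2^{-2n^2}$. This tends to zero. We can thus fix an $\omega$ for which it does not happen and for which $\mathbb E_{y,v}(-1)^{y\cdot v}\overline\Upsilon_\omega\ge\tau^2/8$.

The positions are now fixed. Build into a circuit the spin strings, the permutation, and rounded values of $\sqrt{n!}$ and of the reciprocals of these $2q+2$ numbers. With $S^C$ gates, it computes a dyadic approximation $h(z)\in[-1,1]$ of $\overline\Upsilon_\omega(z)$ to within $\tau^2/16$. A random sign with mean $h(z)$ equals $(-1)^{y\cdot v}$ with probability at least $\frac12+\tau^2/32$. Fix the best choice of the random bits and apply Lemma \ref{GL}.
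\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
Take the molecules $\mathcal M_m$ along a subsequence on which $n$ increases. Suppose that $\|\psi_n-\phi_n\|\le1-4\tau$ infinitely often, for some fixed $\tau>0$. Then $\|\phi_n\|\le2$ and $\ip{\phi_n}{\psi_n}\ge4\tau$. By \eqref{close}, Proposition \ref{decode} applies to $\phi_n/2$, with $S$ polynomial in $m$. This contradicts Assumption \ref{owf}.
\end{proof}

\section{Nearly Optimal Lower Bounds for the Ground-State Energy}\label{sec:en}

In practice a network is trained to minimize $\mathcal E$, and a state can have low energy while being far from the ground state. In this section we show that low energy is also out of reach. We write $N$ for the number of protons of the final molecule.

\begin{theorem}\label{thm:energy}
Suppose that Assumption \ref{owf} holds, and let $0<\kappa<1$. There is a sequence of neutral hydrogen molecules with $N\to\infty$ protons, at mutual distances between $1$ and $N^C$, whose ground-state energies $E_N$ have the following property. Every sequence of trial states of polynomial size satisfies
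\[
\mathcal E(\phi_N)\ge E_N+N^{1-\kappa}\quad\text{for all large }N .
\]
Suppose further that, for some $b>0$ and all large $m$, circuits with $2^{m^b}$ gates invert $F_m$ with probability at most $2^{-m^b}$. Then there is such a sequence of molecules with $N^{1-\kappa}$ replaced by $N/(\log N)^{C/b}$.
\end{theorem}

The molecule consists of $M$ distant copies of $\mathcal M_m$, so $N=Mn$. As before, $E$, $\psi$ and $\gamma$ refer to one copy. Translate the copies along the first axis with spacing $10D$, where $D=C_1N^2R/\gamma$ and $C_1$ is a large constant. Let $\psi_j^*$ and $\Sigma_j$ be the translates of $\psi^*$ and $\Sigma$. For a set $I$ of $n$ electrons, let $\phi_{I,w}$ be the function obtained from $\phi$ by fixing the positions and spins of all other electrons at $w$.

\begin{proposition}\label{slice}
Let $m$ be large, and let $\phi$ be a normalized wave function with $\mathcal E(\phi)\le E_N+M\gamma/4$. Suppose that at least $99\%$ of its mass lies in $[-2^p,2^p]^{3N}$, where $p\ge1$. Then there are $j$, $I$ and $w$, with the coordinates of $w$ bounded by $2^p$, such that
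\[
\|\phi_{I,w}\|_{L_2(\Sigma_j)}\ge2^{-CNp},\qquad|\ip{\phi_{I,w}}{\psi_j^*}|\ge\tfrac12\|\phi_{I,w}\|_{L_2(\Sigma_j)} .
\]
\end{proposition}

\begin{proof}
We first bound $E_N$ from above. Multiply $\psi$ by $\Theta=\prod_i\vartheta(\bx_i)$. Here $0\le\vartheta\le1$ equals $1$ within distance $D/2$ of the protons, vanishes beyond distance $D$, and has gradient at most $2/D$. Then $\|\Theta\psi\|\ge\frac12$ by \eqref{close}, and
\[
\ip{\Theta\psi}{(H-E)\Theta\psi}=\int|\nabla\Theta|^2\psi^2\le Cn/D^2 .
\]
The antisymmetrized product of $M$ translates gives $E_N\le ME+CN^2/D$.

For a lower bound, choose functions $\vartheta_j$ of the first coordinate with $\sum_{j=1}^M\vartheta_j^2=1$ and $\sum_j|\nabla\vartheta_j|^2\le C/D^2$, such that $\vartheta_j=1$ within distance $D$ of copy $j$. Apply the IMS formula to the products of these functions, which assign each electron to a copy. Discard the repulsion between different copies. The attraction between them costs at most $CN^2/D$.

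Consider a copy that receives $n_j$ electrons. The localized function is antisymmetric in these electrons. By Theorem \ref{thm:mol}(i) and (iii), the Hamiltonian of the copy is at least
\[
E-\mu(n_j-n)+\gamma(1-P_j).
\]
Here $P_j$ projects onto the ground state $\psi_j$ of the copy if $n_j=n$, and is zero otherwise. The terms containing $\mu$ sum to zero. Consequently,
\[
\mathcal E(\phi)\ge ME+\gamma\sum_j(1-f_j)-CN^2/D,
\]
where
\[
f_j=\sum_{|I|=n}\int\ip{\psi_j}{\vartheta_j^{\otimes n}\phi_{I,w}}^2\,d\nu_j(w),\qquad d\nu_j(w)=\prod_{i\notin I}\big(1-\vartheta_j(\bx_i)^2\big)\,dw ,
\]
and the integrals include sums over spins. By the choice of $D$, some $j$ has $f_j\ge\frac12$.

The weights $\prod_{i\in I}\vartheta_j^2\prod_{i\notin I}(1-\vartheta_j^2)$ sum to at most one, so
\[
\sum_I\int\|\vartheta_j^{\otimes n}\phi_{I,w}\|^2d\nu_j\le1 .
\]
We have $\|\psi_j-\psi_j^*\|\le0.1$, and $\vartheta_j^{\otimes n}=1$ on $\Sigma_j$. The triangle inequality gives
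\[
\sum_I\int\ip{\psi_j^*}{\phi_{I,w}}^2d\nu_j\ge(2^{-1/2}-0.1)^2>\tfrac13,\qquad\sum_I\int\|\phi_{I,w}\|_{L_2(\Sigma_j)}^2d\nu_j\le1 .
\]
The $w$ outside the cube contribute at most $0.01$ to the first sum. The pairs $(I,w)$ with $w$ in the cube have total measure at most $4^N2^{3N(p+1)}$. So those with $\|\phi_{I,w}\|_{L_2(\Sigma_j)}<2^{-CNp}$ also contribute at most $0.01$. The remaining pairs contribute more than $\frac14$, and one of them has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Choose $C_2\ge1$ with $\gamma/(4n)\ge m^{-C_2}$, so that $M\gamma/4\ge Nm^{-C_2}$. Normalizing trial states preserves polynomial size, because their norms are at least $2^{-p(N)}$.

Suppose that $\mathcal E(\phi_N)\le E_N+Nm^{-C_2}$. Proposition \ref{slice} gives a function $\phi_{I,w}$. Divide it by its norm on $\Sigma_j$ and translate it back to the original copy. The result satisfies the hypotheses of Proposition \ref{decode}, with $\tau=\frac12$ and $S$ polynomial in $N$. A circuit of size polynomial in $N$ therefore inverts $F_m$ with probability at least $m^{-C}$.

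For the first claim, take $M=\lceil m^{C_2/\kappa}\rceil$. Then $N$ is polynomial in $m$, so Assumption \ref{owf} excludes this circuit for large $m$. Moreover $Nm^{-C_2}\ge N^{1-\kappa}$.

For the second claim, take $M=\lceil2^{m^{b/2}}\rceil$. Every polynomial in $N$ is eventually below $2^{m^b}$, so the circuit is again excluded. Moreover $m^{C_2}\le(\log_2N)^{2C_2/b}$.

In both cases $1/\gamma\le N$ for large $m$, so the diameter is at most $N^C$. We pass to a subsequence on which $N$ increases.
\end{proof}

The exponent in Theorem \ref{thm:energy} cannot exceed $1$. Take the Slater determinant of the functions $\max\{0,\frac14-|\bx-\ba_k|^2\}$, with equal spins. It is a trial state of polynomial size, and its energy is $\mathcal O(N)$ by Newton's theorem. Stability of matter \cite{LS} gives $E_N\ge-CN$. On the molecules of Theorem \ref{thm:energy}, no trial state of polynomial size improves on the error of this determinant by more than a factor $CN^\kappa$.

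\section{Conclusion}

Under Assumption \ref{owf}, DNNs suffer from the curse of dimensionality for the electronic Schr\"odinger equation, in the $L_2$ and $H^1$ norms and in energy. This happens for neutral molecules with unit nuclear charges and separated nuclei. Mixed and Barron regularity can make the exponent of an approximation rate independent of the dimension. Our results show that, for the networks of Definition \ref{def:size} and for all molecules, the constant in such a rate cannot also be polynomial in the dimension.

Several questions remain. Our examples have stretched bonds and a gap that tends to zero, so the results do not cover equilibrium geometries or molecules with a constant gap. They also do not exclude polynomial size for a fixed error per electron, or networks with weights larger than exponential. Finally, the proton positions come from a fixed-point theorem, and we have not shown that they can be computed efficiently.

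\end{document}
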